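# The Computational Threshold of Kernelized Discriminant Analysis with Many Categorical Responses

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Kernelized discriminant analysis describes the class means of $M$ categorical responses with polynomially many parameters, but its classification rules maximize or sum over exponentially many category combinations. We ask when the accuracy of these rules can be attained in polynomial time. The answer depends on two spectral quantities: the strength $\lambda$ of the weakest main-effect contrast and the strength $\Lambda$ of the strongest contrast. For agreement kernels of any fixed order, we give a polynomial-time algorithm that matches both the joint and the marginal Bayes rules once $\lambda\gtrsim\log\Lambda+\log\log M$. The effects need not be sparse or random. Under the subexponential learning with errors assumption, the order $\log\Lambda$ is necessary for all $\Lambda$ between a power of $\log M$ and a power of $M$. Below it, the Bayes rule can be almost always right while every efficient classifier is almost always wrong.

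**KEYWORDS** Categorical data analysis; Computational threshold; Kernel methods; Linear discriminant analysis

## 1. Introduction

Let $X\in\mathbb R^p$ be a predictor and let $Y=(Y_1,\dots,Y_M)$ take values in $\mathcal C=[c_1]\times\cdots\times[c_M]$. Jin, Zhang, and Molstad (2025) studied the model

$$X\mid Y=v\sim \mathrm N_p\{g_*(v),\Omega_*^{-1}\},\qquad \Pr(Y=v)=\pi_{*v},$$

and represented $g_*$ using kernels that count agreements between single responses, pairs, or triples. Their joint and marginal Bayes rules are

$$Y^{\rm joint}=\arg\max_{v\in\mathcal C}\Pr(Y=v\mid X),\qquad Y_m^{\rm marg}=\arg\max_{\omega\in[c_m]}\Pr(Y_m=\omega\mid X).\tag{1}$$

The kernel makes the model feasible to fit for large $M$. Classifying one new subject by (1), however, involves at least $2^M$ terms. It is therefore natural to ask for which parameters the model can be used, even when they are known.

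For the Hamming kernel, the problem is a form of multiuser, or MIMO, detection. Evaluating the joint rule at an arbitrary input is NP-hard (Verdú 1989). Exact algorithms exist when the Gram matrix of the effects is banded (Forney 1972) or has a special sign pattern (Ulukus and Yates 1998). For unstructured deterministic effects, the spectral guarantees known to us require the smallest eigenvalue to be at least of order $\log M$. This includes rounded least squares and the tightness condition for semidefinite relaxation in Lu et al. (2019).

More is known for random effects. Papailiopoulos (2026) recently attained the maximum likelihood recovery threshold in polynomial time for a matrix of independent Gaussian entries. On the negative side, Gupte, Vafa, and Vaikuntanathan (2024) derived hardness of sparse regression from lattice problems. Dean and Goldsmith (2013) proposed a lattice reduction for MIMO detection, which Li (2026) has questioned.

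In this article, we determine the order of the spectral threshold for deterministic effects. When the largest eigenvalue is polylogarithmic in $M$, we lower the requirement on the smallest from $\log M$ to $\log\log M$. The guarantee holds whatever the Bayes error is. It covers both rules in (1), the pair- and triple-agreement kernels, and responses with dense dependence. A conditional lower bound matches its order.

The main difficulty is that every response may interact with every other in the posterior. We expand the log posterior at a crude unbiased guess of $Y$ and discard the small coefficients. The resulting sparse model is accurate near the unknown truth, although it need not be accurate elsewhere. We then show that annealing stays near the truth, and that this local accuracy suffices for both rules.

Several ingredients are borrowed. Canceling interference at a preliminary estimate goes back to Varanasi and Aazhang (1990). Weak Poincaré inequalities were used to chain warm starts by El Alaoui et al. (2023), Huang et al. (2024), and Galanis, Štefankovič, and Zhang (2026). We exchange components between two configurations as in Jerrum and Sinclair (1989) and van den Berg (1993), and count half-occupied connected sets as in Kovalev and Pryadko (2013). The lower bound uses the lossy-matrix method of Goldwasser et al. (2010) and Micciancio and Peikert (2013).

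## 2. Kernelized Discriminant Analysis

### 2.1. Agreement Kernels

Throughout, $M\ge3$ and $2\le c_m\le M$. The kernel order $r\ge1$ and an accuracy exponent $a\ge1$ are fixed.

Let $\mathcal I$ be the set of response–category pairs, and let $t(v)\in\{0,1\}^{\mathcal I}$ be the indicator coding of $v$. For $S\subseteq\mathcal I$, write $t^S=\prod_{j\in S}t_j$ and $\partial^S=\prod_{j\in S}\partial/\partial t_j$. We consider kernels

$$k(u,v)=\sum_{1\le|S|\le r}w_S\,t(u)^St(v)^S,\qquad w_S\ge0,\quad w_{\{j\}}=1 .$$

The case $r=1$ is the Hamming kernel $k^{\rm H}$. The cases $r=2,3$ add weighted pair and triple agreements. Put

$$b=\max\Big\{\max_m c_m,\ \max_{j}\sum_{S\ni j}w_S\Big\}.$$

If the $c_m$ are bounded and $w_S=M^{1-|S|}$, then $b$ is bounded even though all interactions up to order $r$ are present.

The feature map is $\phi(t)=(w_S^{1/2}t^S)_S$, and we abbreviate $\phi\{t(v)\}$ to $\phi(v)$. The mean function is $g_*(v)=\eta+\alpha^\top\phi(v)$.

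### 2.2. Conditions on the Parameters

*Assumption 1.* There are $\lambda>0$ and $\Lambda\ge1$ such that, whenever $\sum_v\gamma_v=0$,

$$\lambda\sum_{u,v}\gamma_u\gamma_vk^{\rm H}(u,v)\le\Big\|\Omega_*^{1/2}\sum_v\gamma_vg_*(v)\Big\|_2^2\le\Lambda\sum_{u,v}\gamma_u\gamma_vk(u,v).$$

For binary responses with $g_*(v)=Bv$, $v\in\{0,1\}^M$, and $k=k^{\rm H}$, this says that $2\lambda I\preceq B^\top\Omega_*B\preceq2\Lambda I$. No lower bound is placed on the interaction effects.

*Assumption 2.* We have $\pi_{*v}\propto\exp[\psi\{t(v)\}]$ for a given multilinear polynomial $\psi$ of degree at most $2r$. Moreover, $\min_v\pi_{*v}\ge\exp(-M^a)$ and

$$\sum_{S\ni j,\ |S|\ge2}[\partial^S\psi\{t(v)\}]^2\le\Lambda^2\qquad(j\in\mathcal I,\ v\in\mathcal C).$$

The last condition is automatic for independent responses. For a pairwise log-linear model, it bounds the Euclidean norm of each row of the association matrix.

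These assumptions do not make (1) easy at every input. Take uniform binary responses, and let $B^\top\Omega_*B$ be a multiple of the identity plus a small positive multiple of an adjacency matrix. At the average of the class means, the joint rule solves maximum cut. We must therefore use the fact that $X$ comes from the model.

## 3. Approximation of the Posterior

### 3.1. Splitting the Predictor

Let $\Pi$ project onto the span of the differences $\phi(u)-\phi(v)$. This span is the range of the explicitly computable covariance of $\phi$ under the uniform distribution on $\mathcal C$. Let $F$ select the singleton coordinates, so that $F\phi(v)=t(v)$. Assumption 1 gives

$$0\preceq G:=\Pi(\alpha\Omega_*\alpha^\top-\lambda F^\top F)\Pi\preceq\Lambda I.$$

The following is a version of Gaussian data splitting (see, e.g., Rasines and Young 2023).

*Proposition 1.* From $X$ one can generate in polynomial time vectors $s,z,z'$ that, given $Y$, are independent with

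$$s\sim\mathrm N\{G\phi(Y),G\},\qquad z,z'\sim\mathrm N\{t(Y),(2/\lambda)I\}.$$

The posterior given $(s,z,z')$ equals the posterior given $X$.

Denote this posterior by $\mu$. Then $\mu\propto e^{\ell}$, where

$$\ell(v)=P\{t(v)\}+\tfrac\lambda2(z+z')^\top t(v).$$

Here $P$ is the multilinear polynomial that agrees on $\{0,1\}^{\mathcal I}$ with $\psi(t)+s^\top\phi(t)-\frac12\phi(t)^\top G\phi(t)$. Its degree is at most $2r$.

### 3.2. Thresholding at an Unbiased Guess

Let $\Phi$ be the standard normal distribution function, and set

$$\varepsilon=e^{-\lambda/2000},\qquad q=\Phi\big(-\sqrt{\lambda/8}\big),\qquad \widehat t_j=\frac{\mathbf 1(z_j>1/2)-q}{1-2q}.$$

Then $\mathrm E(\widehat t\mid Y,s)=t(Y)$. Expand $P(t)=\sum_S\widehat p_S(t-\widehat t)^S$. Call $S$ *discarded* if $|S|\ge2$ and $|\widehat p_S|\le\varepsilon^3$, and *retained* otherwise. Define

$$R(t)=\sum_{S\text{ discarded}}\widehat p_S(t-\widehat t)^S,\qquad \ell_1(v)=\ell(v)-R\{t(v)\}.$$

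Let $\Gamma$ be the graph on $[M]$ joining two responses when some retained set involves both. Then $\ell_1$ is a sum of functions on cliques of $\Gamma$. Neither $R$ nor $\Gamma$ depends on $z'$.

## 4. Computation

Let $a_1$ be a large constant depending on $a$ and $r$. Let $\kappa$ be the least integer with $\varepsilon^{-22\kappa}\ge M^{a_1}$, and put

$$J=\lceil\varepsilon^{-22\kappa}\rceil,\qquad\Delta=\lfloor\varepsilon^{-10}\rfloor,\qquad \ell_0(v)=\tfrac\lambda2z'^\top t(v),\qquad \ell_\beta=(1-\beta)\ell_0+\beta\ell_1 .$$

Identify $[c_m]$ with the integers modulo $c_m$. A *move* is a vector of residues whose support lies in a connected set of fewer than $2\kappa$ vertices of $\Gamma$. Let $N$ be the number of moves.

A *step at level $\beta$* does nothing with probability $1/2$. Otherwise it adds a uniformly chosen move to the current state $u$, and accepts the result $v$ with probability $\min\{1,e^{\ell_\beta(v)-\ell_\beta(u)}\}$.

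The algorithm produces a list $\mathcal L$ as follows.

1. If $\lambda\ge4(a+2)\log M$, the list contains only the maximizer of $(z+z')^\top t(v)$.
2. Otherwise, if $\Gamma$ has maximum degree greater than $\Delta$, the list contains one arbitrary tuple.
3. Otherwise, draw a state from the product distribution proportional to $e^{\ell_0}$, and take $J^2$ steps at each level $\beta=1/J,2/J,\dots,1$. The list contains the final states of $J$ independent runs.

The joint prediction $\widehat Y$ maximizes $\ell$ over $\mathcal L$. The marginal prediction $\widetilde Y_m$ is the most frequent $m$th coordinate in $\mathcal L$. We count real arithmetic, evaluations of standard functions, and uniform or normal draws as unit operations.

## 5. Theoretical Properties

Our first result compares the algorithm with the rules in (1). Probabilities include its internal randomness.

*Theorem 1* (Bayes accuracy in polynomial time). There are constants $a_1$ and $C$, depending only on $a$ and $r$, with the following property. Suppose Assumptions 1 and 2 hold and

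$$\lambda\ge C\log\min(b\Lambda\log M,\ M).\tag{2}$$

Then the algorithm runs in time polynomial in $M$ and $p$, and:

(i) Every classifier $f$ satisfies $\Pr\{Y=f(X),\ Y\notin\mathcal L\}\le M^{-a}$. In particular,

$$\Pr(\widehat Y\ne Y)\le\Pr(Y^{\rm joint}\ne Y)+M^{-a}.$$

(ii) For every $m$,

$$\Pr(\widetilde Y_m\ne Y_m)\le(1+2e^{-\lambda/2000})\Pr(Y^{\rm marg}_m\ne Y_m)+M^{-a}.$$

Marginal errors are already small under (2), which is why (ii) is stated multiplicatively. The list form of (i) extends the joint guarantee to mixtures, including low-rank response distributions.

*Corollary 1* (Mixtures). Suppose Assumption 1 and (2) hold. Suppose also that $\pi_*$ can be evaluated efficiently and that $\pi_*\le\pi_1+\dots+\pi_d$ for given distributions satisfying Assumption 2. Then the joint Bayes error is attainable to within $dM^{-a}$ in time polynomial in $M$, $p$, and $d$.

For well-conditioned effects, no condition on signal strength is needed.

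*Corollary 2* (Well-conditioned effects). Consider uniform binary responses and the Hamming kernel under Assumption 1. There is $c>0$, depending on $a$, such that for large $M$ the joint Bayes error is attainable to within $M^{-a}$ in polynomial time whenever

$$\Lambda/\lambda\le c\log M/\log\log M .$$

For the converse we use the learning with errors assumption of Regev (2009). We state its matrix form, which follows from the usual form by replacing one column at a time. Algorithms here are ordinary digital ones that read polynomially many bits of their input.

*Assumption 3.* Let $n_0$, $M_0$, and a prime $Q\ge d_0^2$ be bounded by a fixed polynomial in $d_0$. Let $A_1\in\mathbb Z_Q^{n_0\times d_0}$ and $A_2\in\mathbb Z_Q^{d_0\times M_0}$ be uniform, and let $A_3$ have rounded $\mathrm N(0,d_0)$ entries, all independent. Circuits of size polynomial in $d_0$ distinguish $A_1A_2+A_3 \bmod Q$ from a uniform matrix with advantage $o(1)$. The *subexponential version* asserts this for size $\exp(d_0^{\sigma})$, where $\sigma>0$ may depend on the polynomial bound.

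*Theorem 2* (Hardness below the threshold). There is an absolute constant $C_0$ with the following property. Fix $\vartheta\in(0,1)$, let $\lambda$ and $\Lambda$ depend on $M$, and suppose

$$1\le\lambda\le(4-\vartheta)\log M_0,\qquad M_0=\min(M,\lfloor\Lambda^{1/C_0}\rfloor).$$

Suppose either that Assumption 3 holds and $M_0\ge M^\vartheta$, or that its subexponential version holds and $M_0\ge(\log M)^{C_1}$ for a sufficiently large constant $C_1$.

Then there is a random model with uniform binary responses, the Hamming kernel, and $p\le2M$, satisfying Assumptions 1 and 2, for which the following hold on average over the model.

(i) The joint Bayes error tends to zero faster than every power of $1/M$.

(ii) Every polynomial-time algorithm given the parameters and $X$ has joint accuracy $o(1)$.

Neither error bound in Theorem 1 can then be attained with $a\ge2$. For the marginal bound, this follows by summing over $m$. Thus, under the subexponential assumption, for bounded $b$ and $\Lambda$ above a fixed power of $\log M$, the computational threshold is

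$$\lambda\asymp\log\min(\Lambda,M).$$

For binary responses and $\Lambda\ge M^{C_0}$, the constant is also determined. The rounding rule in Step 1 has error at most $Me^{-\lambda/4}$, so the threshold is $\{4+o(1)\}\log M$. All proofs are in the supplementary materials below.

## 6. Discussion

A dense posterior does not by itself make the rules of Jin, Zhang, and Molstad (2025) intractable. For bounded $b$ and $\lambda\gtrsim\log\log M$, hardness requires the strongest contrast to be exponentially large in the weakest.

Our results have several limitations. The running time has a large exponent, and we make no claim of practical efficiency. The constants in the two theorems do not match in general, and Theorem 2 does not cover very small $\Lambda$. Assumption 1 requires $p\ge\sum_m(c_m-1)$. The square Gaussian matrices of Papailiopoulos (2026) have smallest eigenvalue too small for (2), so neither result contains the other.

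Finally, we have treated the parameters as known. If estimates satisfying the assumptions are supplied, the joint guarantee holds under the true model after adding twice the total variation distance between the fitted and true laws of $(X,Y)$.

## Supplementary Materials

### S.1. Proof of Proposition 1 and Conventions

Consider a triple with the stated law. The formula for $\ell$ shows that $s+\frac\lambda2\Pi F^\top(z+z')$ is sufficient for $Y$. Put $G'=\Pi\alpha\Omega_*\alpha^\top\Pi$. Since $(I-\Pi)\phi(v)$ is constant, this statistic is $\mathrm N\{G'\phi(Y),G'\}$ up to a known translation. The same is true of the sufficient statistic $\Pi\alpha\Omega_*X$ in the original model.

Identify the two statistics after translation, and draw the triple from its Gaussian conditional law given this value. That law does not depend on $Y$. ∎

In Step 1, a given wrong category beats the true one with probability $\Phi(-\sqrt{\lambda/2})\le e^{-\lambda/4}$. The total error is at most $M^2e^{-\lambda/4}\le M^{-a}$, which proves Theorem 1 in that case.

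In Sections S.2–S.4 we assume $\lambda<4(a+2)\log M$ and take $C\ge4(a+2)$. Then (2) gives

$$2\le b\Lambda\log M\le e^{\lambda/C}\le M,$$

and $J$ is polynomial in $M$.

Call a quantity *moderate* if it is at most a power of $b\Lambda\log M$ with exponent depending only on $a,r,a_1$. We choose $a_1$ first. We then choose $C$ so large that each of the finitely many moderate quantities below is at most $1/\varepsilon$. In particular, $\kappa$ and

$$L=\lceil\log_2(4\sqrt J)\rceil,\qquad K=8\kappa\max(\kappa,L)$$

are moderate. Note that $q\le\varepsilon^{125}$ and $e^{-\lambda/8}=\varepsilon^{250}$. Write $D(u,v)=\{m:u_m\ne v_m\}$. Below, $\lesssim$ hides absolute constants.

### S.2. Accuracy of the Thresholded Posterior

Call $y$ *good* if $|R\{t(v)\}-R\{t(y)\}|\le\varepsilon$ whenever $|D(v,y)|\le K$. Let $\mathcal E$ be the event that $Y$ is good and $\Gamma$ has maximum degree at most $\Delta$.

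*Lemma S.1.* $\Pr(\mathcal E^c)\le J^{-8}$.

*Proof.* Let $x$ be a large multiple of $\log M$. We will exclude $M^{O(r)}$ events, each of probability at most $2e^{-x/6}$. Thus $x$ can be chosen moderate with total excluded probability at most $J^{-8}$.

*Coefficients at the truth.* Put $t^0=t(Y)$, $p_S=\partial^SP(t^0)$, and $\phi_A=\partial^A\phi(t^0)$ for nonempty $A$. Coordinate $S$ of $\phi_A$ vanishes unless $A\subseteq S$, and is at most $w_S^{1/2}$. Each coordinate lies in the support of at most $2^r$ of these vectors. Hence, for every $j$ and every vector $h$,

$$\|\phi_A\|_2^2\le b,\qquad\sum_{A\ni j}\|\phi_A\|_2^2\le2^rb,\qquad\sum_A(h^\top\phi_A)^2\le2^rb\|h\|_2^2.\tag{S.1}$$

Write $s=G\phi(t^0)+\xi$. On the cube, $P-\psi$ equals, up to a constant,

$$\xi^\top\{\phi(t)-\phi(t^0)\}-\tfrac12\{\phi(t)-\phi(t^0)\}^\top G\{\phi(t)-\phi(t^0)\}.$$

On the cube we also have $(t-t^0)^A(t-t^0)^{A'}=\pm(t-t^0)^{A\cup A'}$, with a sign that does not depend on $t$. So for nonempty $S$,

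$$p_S=\partial^S\psi(t^0)+\xi^\top\phi_S-\tfrac12\sum_{A\cup A'=S}\pm\,\phi_A^\top G\phi_{A'} .$$

The last sum has at most $9^r$ terms. By Cauchy–Schwarz and (S.1), its squares summed over $S\ni j$ total at most

$$2\cdot9^r\sum_{A\ni j}\sum_{A'}(\phi_A^\top G\phi_{A'})^2\le2\cdot36^rb^2\Lambda^2.$$

Exclude the Gaussian tail events $(\xi^\top\phi_S)^2>x\Lambda\|\phi_S\|_2^2$. With Assumption 2, we obtain a deterministic moderate $\Lambda_1$ such that

$$\sum_{S\ni j,\ |S|\ge2}p_S^2\le\Lambda_1^2\qquad(j\in\mathcal I).\tag{S.2}$$

From now on, condition on $(Y,s)$ satisfying (S.2). Define

$$\mathcal N_j=\{j\}\cup\Big\{i\ne j:\sum_{S\ni i,j}p_S^2>\varepsilon^8\Big\}.$$

Then $|\mathcal N_j|\le1+2r\Lambda_1^2\varepsilon^{-8}\le\varepsilon^{-9}$.

*The degree of $\Gamma$.* The entries of $\zeta=\widehat t-t^0$ are independent and centered, with $|\zeta_j|\le2$ and variance at most $2q$. For a multilinear polynomial $f$ of degree at most $2r$, let $\|f\|$ be the Euclidean norm of its coefficients. We claim that

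$$\Pr\{|f(\zeta)|>L_1\|f\|\}\le e^{-x},\qquad L_1=e(4x)^r.\tag{S.3}$$

Indeed, $|f|^x$ is convex in each variable, so its expectation does not decrease when each $\zeta_j$ is replaced by twice a random sign. For polynomials of degree at most $2r$ in random signs, the $L^x$ norm is at most $(x-1)^r$ times the $L^2$ norm (O'Donnell 2014, Theorem 9.21). Markov's inequality gives (S.3).

Apply (S.3) to each $\widehat p_S=\sum_{T\supseteq S}p_T\zeta^{T\setminus S}$. If $S$ contains $j$ and some $i\notin\mathcal N_j$, then $|\widehat p_S|\le L_1\varepsilon^4\le\varepsilon^3$, so $S$ is discarded. Every degree of $\Gamma$ is therefore at most $b\varepsilon^{-9}\le\varepsilon^{-10}$.

*The remainder at the truth.* Fix $A$ with $1\le|A|\le2r$, and let $\mathcal N=\bigcup_{j\in A}\mathcal N_j$. We split

$$\partial^AR(t^0)=\sum_{S\supseteq A,\ S\text{ discarded}}\widehat p_S(-\zeta)^{S\setminus A}$$

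according to whether $S\subseteq\mathcal N$.

The terms with $S\subseteq\mathcal N$ total at most $\varepsilon^3(1+\|\zeta_{\mathcal N}\|_1)^{2r}$ in absolute value. We have $|\zeta_j|\le2q$ unless $z_j$ falls on the wrong side of $1/2$. The probability that this happens at least $x$ times in $\mathcal N$ is at most $(q|\mathcal N|)^x\le e^{-x}$. Excluding that event gives $\|\zeta_{\mathcal N}\|_1\le1+2x$.

Every $S\supseteq A$ with $S\not\subseteq\mathcal N$ is discarded. Let $\zeta^{\rm out}$ be $\zeta$ with its entries in $\mathcal N$ set to zero. By Taylor's formula at $\widehat t$, these terms sum exactly to

$$\partial^AP(t^0)-\partial^AP(t^0+\zeta^{\rm out})=-\sum_{i\notin\mathcal N}\zeta_if_i(\zeta).$$

Here we have ordered $\mathcal I$ and grouped monomials by their last variable, so $f_i$ depends only on earlier variables. This expression no longer involves the data-dependent choice of discarded sets. The definition of $\mathcal N$ and (S.2) give $\|f_i\|\le\varepsilon^4$ and $\sum_i\|f_i\|^2\le\Lambda_1^2$.

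By (S.3), we may truncate each $f_i(\zeta)$ at $L_1\|f_i\|$. The sum is then a martingale with increments at most $2L_1\varepsilon^4$ and total conditional variance at most $2qL_1^2\Lambda_1^2\le L_1^2\varepsilon^8$.

For a martingale with increments at most $B_0$ and total conditional variance at most $V_0$, Freedman's (1975) inequality bounds the two-sided tail at $u$ by $2\exp[-u^2/\{2(V_0+B_0u)\}]$. Our sum is therefore at most $xL_1\varepsilon^4$ in absolute value, except with probability $2e^{-x/6}$.

Together, the two parts give $|\partial^AR(t^0)|\le\varepsilon^2$ for all nonempty $A$. If $|D(v,Y)|\le K$, then $t(v)-t^0$ has at most $2K$ nonzero entries, each $\pm1$. Hence

$$|R\{t(v)\}-R(t^0)|\le(1+2K)^{2r}\varepsilon^2\le\varepsilon.\qquad∎$$

### S.3. Convergence of the Annealing Runs

In this section $\Gamma$ has maximum degree at most $\Delta$, and connectivity refers to $\Gamma$.

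Given $T\subseteq[M]$, there are at most $(e\Delta)^h$ sets $U\supseteq T$ of size $h$ whose components all meet $T$. Indeed, breadth-first exploration from $T$ encodes $U$ by a binary string of length $h\Delta$ with at most $h$ ones. Since $2e\Delta b\le\varepsilon^{-11}$,

$$N\le M\sum_{h<2\kappa}(e\Delta b)^h\le MJ .$$

The moves can be enumerated by the same exploration, so the running time is polynomial.

For $y\in\mathcal C$, let $\mathcal X_y$ contain those $v$ for which every component of $D(v,y)$ has fewer than $4\kappa$ vertices. Let $\nu^y_\beta$ be the distribution on $\mathcal X_y$ proportional to

$$W_\beta(v)=\exp\{\ell_\beta(v)-\ell_\beta(y)\}.$$

Call $v$ *crowded*, relative to $y$, if some connected set of size $2\kappa$ or $4\kappa$ has at least half its vertices in $D(v,y)$. Let $\delta_\beta(y)$ be the $\nu_\beta^y$-probability of being crowded. We use three facts.

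**(F1)** Split the components of $D(v,y)$ into two groups. Let $v'$ and $v''$ agree with $v$ on the respective groups and with $y$ elsewhere. Then $W_\beta(v)=W_\beta(v')W_\beta(v'')$, because no clique meets two components.

**(F2)** If $v$ is not crowded and $|U|<2\kappa$, every component of $D(v,y)\cup U$ has fewer than $4\kappa$ vertices.

**(F3)** If neither $v$ nor $v'$ is crowded, every component of $D(v,y)\cup D(v',y)$ has fewer than $2\kappa$ vertices.

The last two follow by taking a connected subset of size exactly $4\kappa$ or $2\kappa$.

*Lemma S.2.* For every $\beta\in[0,1]$, $\mathrm E\{\mathbf 1_{\mathcal E}\delta_\beta(Y)\}\le J^{-8}$.

*Proof.* Condition on $(s,z)$. This fixes $\Gamma$ and gives $Y$ some distribution $\pi'$. Since $z'$ has not been used,

$$\mathrm E\{W_0(u)^{1/2}\mid Y,s,z\}=e^{-\lambda|D(u,Y)|/8}.$$

On $\mathcal E$, if $|D(u,Y)|\le K$, then $W_1(u)\le e^\varepsilon W_0(u)\pi'_u/\pi'_Y$. Also $W_\beta\le\max(W_0,W_1)$, and the arithmetic–geometric mean inequality gives

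$$\sum_{(y,u):D(u,y)=U}(\pi'_y\pi'_u)^{1/2}\le b^{|U|}.$$

Thus, for each fixed $U$ with $|U|\le K$,

$$\mathrm E\Big\{\mathbf 1_{\mathcal E}\sum_{u:D(u,Y)=U}W_\beta(u)^{1/2}\ \Big|\ s,z\Big\}\le3(b\varepsilon^{250})^{|U|}.\tag{S.4}$$

Let $V\sim\nu_\beta^Y$ and $1\le|T|\le2\kappa$. If $T\subseteq D(V,Y)$, the components meeting $T$ have a union $U$ of size at most $8\kappa^2\le K$.

Fix $u$ with $D(u,Y)=U$. Consider the event that $U$ is a union of components of $D(V,Y)$ and that $V=u$ on $U$. On this event, resetting $U$ to $Y$ is an injection into $\mathcal X_Y$. By (F1), the event has probability at most $\min\{1,W_\beta(u)\}\le W_\beta(u)^{1/2}$. Summing (S.4) over $U$ gives

$$\Pr\{\mathcal E,\ T\subseteq D(V,Y)\mid s,z\}\le3\sum_{h\ge|T|}(e\Delta b\varepsilon^{250})^h\le\varepsilon^{238|T|}.$$

A union bound over connected sets and their halves now bounds the required expectation by

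$$\sum_{h\in\{\kappa,2\kappa\}}M(2e\Delta)^{2h}\varepsilon^{238h}\le2M\varepsilon^{216\kappa}\le J^{-8},$$

where the last step holds for large $a_1$. ∎

Let $\rho$ be the law of one run given $(s,z,z')$. Write $\operatorname{osc}f=\max f-\min f$, and set $\mathcal E'=\mathcal E\cap\{\operatorname{osc}(\ell_1-\ell_0)\le J\}$.

*Lemma S.3.* $\Pr(\mathcal E'^c)\lesssim J^{-1/2}$ and $\mathrm E\{\mathbf 1_{\mathcal E'}\|\rho-\nu_1^Y\|_{\rm TV}\}\lesssim J^{-3}$.

*Proof.* We have $\operatorname{osc}\log\pi_*\le M^a$, $\|\phi(v)\|_2^2\le Mb$, and $b\Lambda\le M$. Also, $R\{t(v)\}$ has $M^{O(r)}$ terms, each at most $4^r$ in absolute value. Hence $\mathrm E\operatorname{osc}(\ell_1-\ell_0)\le M^{a_0}$, with $a_0$ depending only on $a$ and $r$. For $a_1\ge2a_0$, Markov's inequality and Lemma S.1 give the first claim.

Now fix $Y$ and the data in $\mathcal E'$. Write $\nu=\nu_\beta^Y$ and $\delta=\delta_\beta(Y)$. Consider the *restricted chain*, which takes steps at level $\beta$ but rejects proposals outside $\mathcal X_Y$. It is lazy and reversible for $\nu$, with Dirichlet form

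$$\mathcal D(f)=\frac1{4N}\sum_{u,v}\min\{\nu(u),\nu(v)\}\{f(u)-f(v)\}^2 .$$

The sum is over ordered pairs in $\mathcal X_Y$ that differ by a move. We claim that

$$\operatorname{Var}_\nu f\le2M^2N\,\mathcal D(f)+\delta(\operatorname{osc}f)^2.\tag{S.5}$$

Draw $V,V'$ independently from $\nu$, and order the components of $D(V,Y)\cup D(V',Y)$ by their least vertex. Exchanging $V$ and $V'$ on the first $i$ components is an involution of $\mathcal X_Y^2$. By (F1), it preserves $\nu\otimes\nu$. The first member $V^{(i)}$ of the exchanged pair therefore has law $\nu$, with $V^{(0)}=V$ and $V^{(M)}=V'$. In particular,

$$\Pr\{V^{(i-1)}=u,\ V^{(i)}=v\}\le\min\{\nu(u),\nu(v)\}.$$

By (F3), consecutive states differ by a move, except on an event of probability at most $2\delta$. Applying Cauchy–Schwarz to $\operatorname{Var}_\nu f=\frac12\mathrm E\{f(V)-f(V')\}^2$ proves (S.5).

Start the restricted chain from $\nu^Y_{\beta-1/J}$. Its density $f$ with respect to $\nu$ lies in $[e^{-1},e]$ initially, and hence at all times. By laziness, each step lowers the variance of the density by at least $\mathcal D(f)$. By (S.5), after $J^2$ steps this variance is at most

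$$e^2\big[\delta+\exp\{-J^2/(2M^2N)\}\big].$$

By (F2), the actual and restricted chains have the same transitions from states that are not crowded. The density bound lets us couple them for all $J^2$ steps, except with probability $eJ^2\delta$. So level $\beta$ adds at most

$$eJ^2\delta+2\sqrt\delta+2\exp\{-J/(4M^3)\}\tag{S.6}$$

to the total variation error.

It remains to treat the initial draw. The distribution $\nu_0^Y$ is the initial product distribution conditioned on $\mathcal X_Y$. Given $(Y,s,z)$ and averaging over $z'$, the coordinates of the initial draw are wrong independently, each with probability at most $b\varepsilon^{250}$. Its expected mass outside $\mathcal X_Y$ is at most $M(e\Delta b\varepsilon^{250})^{4\kappa}\le J^{-8}$.

Summing (S.6) over the $J$ levels, and using Lemma S.2 and Jensen's inequality, proves the second claim. ∎

### S.4. Proof of Theorem 1

Write $\nu^y=\nu_1^y$ and $\delta(y)=\delta_1(y)$.

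*Part (i).* Suppose $\mathcal E$ holds and $\mu(Y)\ge J^{-1/2}$. Let $x_j$ be the sum of $W_1(v)$ over $v\in\mathcal X_Y$ for which $D(v,Y)$ has exactly $j$ components. If $j<2L$, then $|D(v,Y)|\le K$. Since $Y$ is good,

$$\sum_{j<2L}x_j\le e^\varepsilon/\mu(Y)\le2\sqrt J .$$

Splitting off $L$ components and using (F1) gives $\binom jLx_j\le x_Lx_{j-L}$. For $j\ge2L$ we have $\binom jL\ge2^L\ge4\sqrt J$, so $x_j\le x_{j-L}/2$. Summing over $j$ yields $\sum_jx_j\le4\sqrt J$, that is, $\nu^Y(Y)\ge1/(4\sqrt J)$.

The $J$ runs therefore all miss $Y$ with probability at most $e^{-\sqrt J/4}+J\|\rho-\nu^Y\|_{\rm TV}$. For any classifier $f$, we also have $\Pr\{Y=f(X),\ \mu(Y)<J^{-1/2}\}\le J^{-1/2}$. Lemma S.3 now gives

$$\Pr\{Y=f(X),\ Y\notin\mathcal L\}\lesssim J^{-1/2},$$

so this probability is at most $M^{-a}$ for large $a_1$.

The list is independent of $Y$ given $X$. Hence

$$\Pr(\widehat Y=Y)=\mathrm E\mu(\widehat Y)\ge\mathrm E\{\mu(Y^{\rm joint})\mathbf 1(Y^{\rm joint}\in\mathcal L)\}\ge\Pr(Y^{\rm joint}=Y)-M^{-a}.$$

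*Part (ii).* Step 2 is used with probability at most $J^{-8}$, so fix data for which the degree is at most $\Delta$. Let $\mu_m$ and $\rho_m$ denote $m$th marginals. For distinct categories $\omega,\omega'$, define

$$\Psi(\omega,\omega')=\sum_{y:y_m=\omega}\mu(y)\,\nu^y\{v:v_m=\omega'\},\qquad\tau=\sum_y\mu(y)\|\rho-\nu^y\|_{\rm TV}.$$

Then $|\Psi(\omega,\omega')-\mu_m(\omega)\rho_m(\omega')|\le\tau$. We show that $\Psi$ is nearly symmetric.

Take a pair $(y,v)$ contributing to $\Psi(\omega,\omega')$, with $y$ good and $v$ not crowded. The component of $D(v,y)$ containing $m$ has fewer than $2\kappa$ vertices. Exchange $y$ and $v$ on it to obtain $(y',v')$. This map is injective, and $v'\in\mathcal X_y\cap\mathcal X_{y'}$. By (F1) and the goodness of $y$,

$$\mu(y)e^{\ell_1(v)}\le e^\varepsilon\mu(y')e^{\ell_1(v')}.$$

Let $Z_y=\sum_{u\in\mathcal X_y}e^{\ell_1(u)}$. By (F2), every state that is not crowded relative to $y'$ belongs to $\mathcal X_y$. Thus $Z_y\ge\{1-\delta(y')\}Z_{y'}$, or equivalently $1/Z_y\le1/Z_{y'}+\delta(y')/Z_y$. It follows that

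$$\mu(y)\nu^y(v)\le e^\varepsilon\mu(y')\{\nu^{y'}(v')+\delta(y')\nu^y(v')\}.$$

Sum this inequality, noting that each $y'$ arises from at most $N$ tuples $y$. Restoring the omitted pairs gives

$$\Psi(\omega,\omega')\le e^\varepsilon\Psi(\omega',\omega)+\tau',\qquad \tau'=\mu\{y\text{ not good}\}+(1+2N)\sum_y\mu(y)\delta(y).$$

Therefore

$$\mu_m(\omega)\rho_m(\omega')\le e^\varepsilon\mu_m(\omega')\rho_m(\omega)+3\tau+\tau'.\tag{S.7}$$

Let $\tau''$ be twice the largest deviation between $\rho_m$ and the empirical category frequencies of the $J$ runs. Then $\rho_m(\widetilde Y_m)\ge\max\rho_m-\tau''$. Comparison with the Euclidean norm gives $\mathrm E\tau''\le2J^{-1/2}$.

If $\widetilde Y_m\ne Y_m^{\rm marg}$, apply (S.7) with $\omega=Y_m^{\rm marg}$ and $\omega'=\widetilde Y_m$. Divide by $\max\rho_m\ge1/M$ and use $\mu_m(\omega')\le1-\mu_m(\omega)$. This gives

$$\mu_m(Y_m^{\rm marg})-\mu_m(\widetilde Y_m)\le(e^\varepsilon-1)\{1-\mu_m(Y_m^{\rm marg})\}+M(3\tau+\tau'+\tau'').$$

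The inequality is trivial when the two predictions agree.

By Lemmas S.1–S.3, the last term has expectation $\lesssim MJ^{-1/2}$ over the data under consideration. Taking expectations, with $a_1$ large and $e^\varepsilon-1\le2\varepsilon$, completes the proof. ∎

### S.5. Proofs of the Corollaries

*Corollary 1.* Run the algorithm with each $\pi_i$ to obtain $\mathcal L_i$, and maximize the posterior for $\pi_*$ over their union. Let $f$ be the Bayes rule for $\pi_*$. By Theorem 1(i),

$$\Pr_{\pi_*}\Big\{Y=f(X),\ Y\notin\bigcup_i\mathcal L_i\Big\}\le\sum_i\Pr_{\pi_i}\{Y=f(X),\ Y\notin\mathcal L_i\}\le dM^{-a}.$$

Conclude as in part (i). ∎

*Corollary 2.* Suppose first that $\Lambda\le\log M$. Appending independent predictors can raise $B^\top\Omega_*B$ to $2\Lambda I$, and cannot lower the Bayes accuracy. That accuracy is therefore at most

$$\Phi\big(\sqrt{\Lambda/2}\big)^M\le\exp\{-M^{3/4-o(1)}\},$$

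so any classifier meets the guarantee.

If $\Lambda>\log M$, monotonicity of $x/\log x$ gives $\lambda\ge c^{-1}\log\Lambda$. Since $\log(2\Lambda\log M)\le3\log\Lambda$, condition (2) holds with $c=1/(3C)$. ∎

### S.6. Proof of Theorem 2

Code $Y$ in $\{0,1\}^M$, and write $Y=(Y',Y'')$ with $Y'$ of length $M_0$. Let $X_1=\sqrt{2\lambda}\,Y'+Z_1$. Here and below, the $Z_i$ are independent standard normal vectors. Put

$$h=M_0\lambda^{-1/2}e^{-\lambda/4},\qquad \iota=-\log\Pr(Y'\mid X_1).$$

For large $M$, we have $M_0^{\vartheta/5}\le h\le M_0$.

*Uncertainty left by $X_1$.* The variable $\iota$ is a sum of $M_0$ independent copies of $\iota_1=\log(1+e^{-U})$, where $U\sim\mathrm N(\lambda,2\lambda)$. The density of $U$ is an absolute constant times $(h/M_0)\exp\{u/2-u^2/(4\lambda)\}$.

The function $\{(1+e^{-u})^{1/4}-1\}e^{u/2}$ is integrable, so $\mathrm Ee^{\iota_1/4}-1\lesssim h/M_0$. Integrating over $u\in[0,1]$ gives $1-\mathrm Ee^{-\iota_1}\gtrsim h/M_0$. By Markov's inequality, there are absolute constants $0<\gamma_1\le1\le\gamma_2$ such that

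$$\Pr(2\gamma_1h\le\iota\le\gamma_2h)\ge1-2e^{-\gamma_1h}.\tag{S.8}$$

*The model.* Set

$$n_0=\lfloor\gamma_1h/(6\log M_0)\rfloor,\qquad d_0=\lfloor M_0^{\vartheta/10}\rfloor,\qquad C_2=24\gamma_2/\gamma_1,$$

and choose a prime $Q\in[M_0^{C_2},2M_0^{C_2}]$. Then $Q^{n_0}\ge e^{2\gamma_2h}$ for large $M$. Let $H$ be uniform on $\{0,\dots,Q-1\}^{n_0\times M_0}$, and define

$$X=\big(X_1,\ M_0HY'+Z_2,\ M_0Y''+Z_3\big).$$

For large $M$, the eigenvalues of $B^\top B$ lie between $2\lambda$ and $2\lambda+M_0^4Q^2$. Thus Assumption 1 holds if we take $C_0=2C_2+5$. Assumption 2 holds with $\psi=0$.

*The Bayes rule succeeds.* Rounding recovers $HY'$ and $Y''$, except with probability $2Me^{-M_0^2/8}$. List all $u$ with $\Pr(Y'=u\mid X_1)\ge e^{-\gamma_2h}$. This list has at most $e^{\gamma_2h}$ members, is independent of $H$, and contains $Y'$ on the event in (S.8).

For $u\ne Y'$, the difference $u-Y'$ has an entry $\pm1$, so $H(u-Y')$ is uniform modulo $Q$. A wrong member therefore matches $HY'$ with probability at most $e^{\gamma_2h}Q^{-n_0}\le e^{-\gamma_2h}$. If $C_1\ge10/\vartheta$, then eventually $h\ge(\log M)^2$ in both cases of the theorem. This proves (i).

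*Efficient rules fail.* Replace $H$ by $A_1A_2+A_3\bmod Q$. With probability $1-o(1)$, all entries of $A_3$ have magnitude at most $d_0$.

On this event, $Hu\bmod Q$ is determined by $A_2u\bmod Q$ and $A_3u$. Each residue has at most $M_0$ lifts to an entry of $Hu$. As $u$ ranges over $\{0,1\}^{M_0}$, the number of values of $Hu$ is therefore at most

$$Q^{d_0}(2d_0M_0+1)^{n_0}M_0^{n_0}\le Q^{d_0}M_0^{3n_0}\le e^{\gamma_1h},$$

because $d_0\log Q=o(h)$.

Condition on $H$, $X_1$, $Y''$, $Z_2$, $Z_3$, and the classifier's random bits. The classifier then has at most $e^{\gamma_1h}$ possible outputs, while $Y'$ still has law $\Pr(\cdot\mid X_1)$. By (S.8), its accuracy is at most

$$o(1)+2e^{-\gamma_1h}+e^{\gamma_1h}e^{-2\gamma_1h}=o(1).$$

Given a matrix $H$, one can simulate $(X,Y)$, run the classifier, and test whether it is correct. If its accuracy for uniform $H$ did not tend to zero, this test would distinguish the two laws in Assumption 3 with size polynomial in $M$. That size is polynomial in $d_0$ when $M_0\ge M^\vartheta$. It is at most $\exp(d_0^\sigma)$ when $M_0\ge(\log M)^{C_1}$ and $C_1$ is large. Either conclusion contradicts the corresponding assumption. ∎
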